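# Unit-Free Identification of "Sparse Plus Low-rank" Graphical Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust identification of a latent-variable graphical model minimizes a trace plus $\ell_1$ penalty over a Kullback–Leibler ball. The ball does not depend on the units in which the variables are recorded. The penalty does, and changing one unit can hide any model that has a latent variable. We ask which models can be identified when the units are treated as unknowns. Let $d$ bound the degree of the graph, and let $\rho$ be the infimum, over all units, of the coherence of the low-rank part. We show that a single semidefinite program recovers the decomposition whenever $\rho<1/(4d+2)$, and that it is stable when the covariance is estimated. For every even $d$ the threshold is exact: at $\rho=1/(4d+2)$ there are models that no method can tell apart.

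## I. Introduction

A Gaussian graphical model joins two variables when they remain dependent given all the others. A few hidden variables can make this graph complete even though the underlying mechanism is simple. The concentration matrix $X$ of the $m$ manifest variables then has the form

$$X=S-L, \tag{1}$$

where the off-diagonal pattern of $S$ is the graph given the latent variables, and the rank of $L\succeq0$ counts those variables [2]. Ciccone, Ferrante and Zorzi [1] estimate $(S,L)$ by minimizing a trace plus $\ell_1$ penalty over a Kullback–Leibler ball around the sample covariance.

The ball and the penalty react differently to a change of units. Take the introductory example of [1], namely $x_i=y_i+y_{m+1}$ with independent standard Gaussian $y_i$. Here $S=I$ and $L$ is a multiple of $\mathbf 1\mathbf 1^\top$. Now record $x_1/m$ in place of $x_1$. The graph, the number of latent variables and the radius of the ball stay the same. Yet the true decomposition is no longer a solution for any data or any tuning parameters (Proposition 2.1). The good units are determined by $L$, which is unknown. This suggests a question:

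*Which models can be identified in polynomial time if the units are chosen together with the decomposition?*

The answer involves a unit-free number $\rho(L)$, the density of $L$. We prove that every model of degree at most $d$ with

$$\rho(L)<\frac1{4d+2} \tag{2}$$

is recovered by one semidefinite program. Nothing is assumed about coherence, conditioning, signs, or the position of the edges. For generic edge weights, (2) holds as soon as every $k$ latent nodes have more than $(4d+2)k$ manifest neighbours. Identifiability can fail at $\rho=1/(4d+2)$ for even $d$, and at $\rho=1/(4d)$ for odd $d$.

Earlier deterministic guarantees involve the coherence $\operatorname{coh}(L)\ge\rho(L)$, which depends on the units and can be close to $1$ when $\rho(L)=1/m$. Chandrasekaran et al. [3] require $(d+1)\sqrt{\operatorname{coh}(L)}<1/12$. For $L\succeq0$, the recovery conditions of Hsu, Kakade and Zhang [4] reduce to $\operatorname{coh}(L)<1/(8d+8)$. A nonconvex method works under a condition of the same order [5]. Thus (2) more than doubles the admissible range of [4] even for incoherent models. To our knowledge, a sharp constant for a polynomial-time method was known only for the empty graph, where Saunderson et al. [6] obtained $\operatorname{coh}(L)<1/2$. For $d=0$, (2) is the identifiability condition of Anderson and Rubin [7].

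Weighted penalties have been studied in factor analysis [8] and matrix completion [9], and recently in graphical models with the weights given as side information [10]. Rescaling a *known* subspace to make it incoherent goes back to Barthe and Forster [11], [12], and was used for robust subspace recovery in [13]. Our program is a partial moment relaxation [14], designed by turning an identifiability proof into constraints, as in [15]. Its distinctive step is to make the Lagrange multiplier of [1] an unknown, with a free diagonal.

Section II formulates the problem and Section III relates density to coherence. Section IV introduces the program. Section V proves recovery and sharpness, and Section VI treats finite data.

*Notation:* $\mathbf Q_n$ is the space of real symmetric matrices of order $n$. We write $\operatorname{diag}^2(M)$ for the diagonal part of $M$, $M[\mathcal A]$ for its principal submatrix on $\mathcal A$, and $\|M\|_2$ for its spectral norm. Bars denote determinant, modulus or cardinality. For $M\succeq0$ we set $\|x\|_M=(x^\top Mx)^{1/2}$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$.

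## II. Problem Formulation

### A. Degree, coherence and density

A matrix $S\in\mathbf Q_m$ has *degree at most $d$* if each row has at most $d<m$ nonzero off-diagonal entries. Its diagonal is arbitrary.

For $L\in\mathbf Q_m$, let $P$ be the orthogonal projector onto its range. The *coherence* and the *density* of $L$ are

$$\operatorname{coh}(L):=\max_iP_{ii},\qquad \rho(L):=\max_{\{0\}\ne\mathcal V\subseteq\operatorname{range}L}\frac{\dim\mathcal V}{|\operatorname{supp}\mathcal V|}.$$

Here $\mathcal V$ is a subspace, $\operatorname{supp}\mathcal V$ is the set of coordinates that do not vanish identically on it, and $\rho(0):=0$.

A change of units $x\mapsto W^{-1}x$, with $W\succ0$ diagonal, replaces $(X,S,L)$ by $(WXW,WSW,WLW)$. It preserves degree, rank and density. We call $W$ a *$(\mu,\kappa)$-scaling* of $L$ if

$$I\preceq W^2\preceq\kappa I,\qquad \operatorname{coh}(WLW)\le\mu .$$

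### B. Robust identification and changes of units

Given the sample covariance $\hat\Sigma$, the problem of [1] is

$$\min_{L\succeq0,\ S-L\succ0}\ \operatorname{tr}L+\gamma\sum_{i<j}|S_{ij}|\quad\text{subject to}\quad 2\mathcal D_{KL}\big(\hat\Sigma\,\|\,(S-L)^{-1}\big)\le\delta. \tag{3}$$

It inherits the following obstruction from minimum trace factor analysis [6].

**Proposition 2.1.** *If some $v\in\operatorname{range}L$ satisfies $|v_1|>\sum_{k\ne1}|v_k|$, then $(S,L)$ does not solve (3) for any $\hat\Sigma,\delta,\gamma$.*

*Proof.* A solution also minimizes the objective among the decompositions of $S-L$. This problem is strictly feasible, so it has a multiplier $U\succeq0$ with $UL=0$. The diagonal of $S$ is not penalized, so stationarity gives $U_{ii}=1$. Hence $|U_{1k}|\le1$, and $(Uv)_1=0$ yields $|v_1|\le\sum_{k\ne1}|v_k|$. ∎

After relabelling, every $L\ne0$ can be put in this situation by changing one unit. Standardizing the variables does not remove the obstruction. For example, take $L=vv^\top$ with $v=(1,\tau,\dots,\tau)^\top$ and $\tau>0$ small, and $S=I+\operatorname{diag}^2(L)$. Then $X$ already has unit diagonal, and $\rho(L)=1/m$.

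## III. The Choice of the Units

The next result shows that the density is the infimum of the coherence over all units. It is a form of the Barthe–Forster theorem, which we prove in order to have an explicit $\kappa$.

**Proposition 3.1.** *Let $L\neq0$ and $\rho=\rho(L)$. Then $\operatorname{coh}(WLW)\ge\rho$ for every diagonal $W\succ0$. Conversely, let the columns of $A\in\mathbb R^{m\times r}$ be a basis of $\operatorname{range}L$, and let $\Delta$ be the least modulus of a nonzero $r\times r$ minor of $A$. For every $\mu>\rho$, $L$ has a $(\mu,\kappa)$-scaling with*

$$\kappa=\big(|A^\top A|/\Delta^2\big)^{1/(\mu-\rho)}.$$

*Proof.* For $\mathcal V\subseteq\operatorname{range}L$, the projector onto $W\mathcal V$ is dominated by the projector onto $\operatorname{range}(WL)$. Comparing diagonals on $\operatorname{supp}\mathcal V$ gives $\dim\mathcal V\le|\operatorname{supp}\mathcal V|\operatorname{coh}(WLW)$.

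For the converse, let $z\in[0,\infty)^m$ and $W_z=\operatorname{diag}(e^{-z_i/2})$, and put

$$\varphi(z)=\log|A^\top W_z^2A|+\mu\sum_iz_i .$$

Scan the rows of $A$ by increasing $z_i$, keeping each row that is independent of those already kept. This gives a set $\mathcal B$ of $r$ rows. For $h\ge0$, let $J_h=\{i:z_i>h\}$. The kept rows outside $J_h$ span all the rows outside $J_h$. Therefore

$$|\mathcal B\cap J_h|=\dim\{v\in\operatorname{range}L:\ v_i=0\text{ for }i\notin J_h\}\le\rho|J_h|.$$

Integrating over $h$ gives $\sum_{i\in\mathcal B}z_i\le\rho\sum_iz_i$. Discarding the rows outside $\mathcal B$ cannot increase the determinant in $\varphi$, so

$$\varphi(z)\ge\log\Delta^2+(\mu-\rho)\sum_iz_i .$$

Thus $\varphi$ has a minimizer $z$ on the orthant, and $\varphi(z)\le\varphi(0)$ gives $\sum_i z_i\le\log\kappa$. At this point

$$0\le\partial\varphi/\partial z_i=\mu-P_{ii},$$

where $P$ projects onto $\operatorname{range}(W_zA)$. Hence $\sqrt\kappa\,W_z$ is the required scaling. ∎

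If $K$ is the joint concentration matrix of the manifest variables and $l$ latent ones, then $L=K_{lm}^\top K_l^{-1}K_{lm}$. Condition (2) can then be checked on the graph between the two layers.

**Proposition 3.2.** *Suppose every nonempty set $\mathcal T$ of latent nodes has a set $\mathcal N(\mathcal T)$ of more than $(4d+2)|\mathcal T|$ manifest neighbours. Then (2) holds for generic values of the nonzero entries of $K_{lm}$.*

*Proof.* Let $\{0\}\neq\mathcal V\subseteq\operatorname{range}L=\operatorname{range}K_{lm}^\top$ have support $J$. Generically, the rank of the rows of $K_{lm}^\top$ outside $J$ is the size $\nu$ of a largest matching between the latent nodes and the complement of $J$. The defect form of Hall's theorem gives a set $\mathcal T$ such that

$$1\le\dim\mathcal V\le l-\nu=|\mathcal T|-|\mathcal N(\mathcal T)\setminus J|.$$

In particular $\mathcal T\neq\emptyset$, so the right-hand side is less than $|\mathcal N(\mathcal T)\cap J|/(4d+2)\le|J|/(4d+2)$. ∎

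For fully connected layers, the hypothesis is simply $m>(4d+2)l$.

## IV. The Lifted Problem

Let $W$ be a $(\mu,\kappa)$-scaling of $L$, and let $P$ project onto $\operatorname{range}(WL)$. Set

$$D=W^2,\qquad Z=WPW,\qquad U=D-Z .$$

Then

$$0\preceq Z\preceq D,\qquad Z_{ii}\le\mu D_{ii},\qquad UL=0. \tag{4}$$

Normalized to unit diagonal, $U$ belongs to the dual feasible set of [1] with $\gamma=2\mu/(1-\mu)$. The first two conditions in (4) are convex in $(D,Z)$, so the units can be left free at no cost. It remains to impose $U(S-X)=0$ and the degree bound. We do this through products of $(D,Z)$ with the entries of $S$.

Index $\mathbb R^{m(m+1)}$ by pairs $(i,k)$ with $1\le i\le m$ and $0\le k\le m$. Denote the standard basis by $e_{ik}$, and call the indices with a given $i$ the $i$-th block. Define

$$E_0=[e_{10}\ \cdots\ e_{m0}],\qquad E_1=\Big[\sum_ie_{i1}\ \cdots\ \sum_ie_{im}\Big],$$

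$$\mathcal R_i=\{(i,k):k\ne0,i\},\qquad \mathcal C_j=\{(i,j):i\ne j\}\quad(1\le i,j\le m).$$

The data are an estimate $\hat X$ of $X$, a tolerance $\varepsilon\ge0$, the degree bound $d$, and a number $0<\mu<1/(4d+2)$. The unknowns are:

- a block-diagonal matrix $G=G_1\oplus\dots\oplus G_m$ with $G_i\in\mathbf Q_{m+1}$;
- a matrix $H\in\mathbf Q_{m(m+1)}$, whose diagonal blocks we denote by $H_i$;
- a scalar $t$.

**Problem (P).** Minimize $t$ subject to, for all $i$ and $j$,

$$\begin{aligned}
&0\preceq H\preceq G, &&\text{(P1)}\\
&H_i\preceq\mu G_i, &&\text{(P2)}\\
&G[\mathcal R_i]\preceq d\operatorname{diag}^2(G[\mathcal R_i]), &&\text{(P3)}\\
&H[\mathcal C_j]\preceq d\operatorname{diag}^2(H[\mathcal C_j]), &&\text{(P4)}\\
&1\le(G_i)_{00}\le t, &&\text{(P5)}\\
&(E_1-E_0\hat X)^\top(G-H)(E_1-E_0\hat X)\preceq\varepsilon^2t\,I. &&\text{(P6)}
\end{aligned}$$

This is a semidefinite program. Each feasible point defines the estimate

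$$\hat S_{ij}:=(G_i)_{0j}/(G_i)_{00}.$$

## V. Existence and Uniqueness

In Subsections A and B we make the following assumption.

**(A)** $X=S-L$, where $S$ has degree at most $d$ and $L\in\mathbf Q_m$ has a $(\mu,\kappa)$-scaling $W=\operatorname{diag}(w_i)$. The error $\Xi:=\hat X-X$ satisfies $\|\Xi\|_2\le\varepsilon$.

The program uses neither $W$ nor $\kappa$.

### A. Existence

**Lemma 5.1.** *Problem (P) has a feasible point with $t=\kappa$.*

*Proof.* Let $\Gamma$ be the matrix whose $i$-th column is $e_{i0}+\sum_{k\ge1}S_{ik}e_{ik}$. With $D,Z$ as in (4), set

$$G=\Gamma D\Gamma^\top,\qquad H=\Gamma Z\Gamma^\top .$$

Then $G$ is block diagonal, and (P1) and (P2) follow from (4). Also $(G_i)_{00}=w_i^2$, which gives (P5).

The matrices $G[\mathcal R_i]$ and $H[\mathcal C_j]$ are positive semidefinite and have at most $d$ nonzero rows. By Cauchy–Schwarz, any such matrix is dominated by $d$ times its diagonal part. This gives (P3) and (P4).

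Finally, $\Gamma^\top(E_1-E_0\hat X)=S-\hat X=L-\Xi$. Since $UL=0$ and $U\preceq\kappa I$, the left-hand side of (P6) equals $\Xi^\top U\Xi\preceq\varepsilon^2\kappa I$. ∎

### B. Uniqueness

The relaxation may have many feasible points, with different weights. We show that they all give nearly the same $\hat S$, and exactly the same one when $\varepsilon=0$. Put $s:=2d+1$.

**Lemma 5.2.** *Let $M\succeq0$, and let $\mathcal A$ contain at most $d+1$ indices. If $M[\mathcal A^c]\preceq d\operatorname{diag}^2(M[\mathcal A^c])$, then $M\preceq s\operatorname{diag}^2(M)$.*

*Proof.* Let $\Lambda=\operatorname{diag}^2(M)$. Write $z=z'+z''$, with $z'$ supported on $\mathcal A$ and $z''$ on $\mathcal A^c$. The triangle inequality and Cauchy–Schwarz give

$$\|z\|_M\le\sum_{k\in\mathcal A}|z_k|\sqrt{M_{kk}}+\|z''\|_M\le\sqrt{d+1}\,\|z'\|_\Lambda+\sqrt d\,\|z''\|_\Lambda\le\sqrt s\,\|z\|_\Lambda .\qquad∎$$

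Fix any feasible $(G,H,t)$. We compare it with the true $S$ through

$$y_{ij}:=e_{ij}-S_{ij}e_{i0},\qquad f_j:=\sum_iy_{ij},\qquad b_j:=\|f_j\|_G^2=\sum_i\|y_{ij}\|_G^2 .$$

The last equality holds because $G$ is block diagonal.

**Lemma 5.3.** *For all $j$ and all $z\in\mathbb R^m$,*

$$\|f_j\|_H^2\le s\mu\,b_j, \tag{5}$$

$$\Big\|\sum_kz_kf_k\Big\|_G^2\le s\sum_kz_k^2b_k, \tag{6}$$

$$\|(\hat S-S)e_j\|^2\le b_j. \tag{7}$$

*Proof.* Let $M$ be the Gram matrix of $y_{1j},\dots,y_{mj}$ with respect to $H$, and let $\mathcal A=\{j\}\cup\{i:S_{ij}\ne0\}$. For $i\notin\mathcal A$ we have $y_{ij}=e_{ij}$. So $M[\mathcal A^c]$ is a principal submatrix of $H[\mathcal C_j]$ and inherits (P4). Lemma 5.2, tested on the all-ones vector, gives

$$\|f_j\|_H^2\le s\sum_i\|y_{ij}\|_H^2 .$$

Each $y_{ij}$ lies in the $i$-th block, so (P2) yields (5).

Next apply the same argument to the Gram matrix of $y_{i1},\dots,y_{im}$ with respect to $G$, using (P3). It gives

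$$\Big\|\sum_kz_ky_{ik}\Big\|_G^2\le s\sum_kz_k^2\|y_{ik}\|_G^2 .$$

Summing over the blocks $i$ proves (6).

Finally, $y_{ij}^\top Ge_{i0}=(G_i)_{00}(\hat S_{ij}-S_{ij})$. By Cauchy–Schwarz and (P5),

$$\|y_{ij}\|_G^2\ge(G_i)_{00}(\hat S_{ij}-S_{ij})^2\ge(\hat S_{ij}-S_{ij})^2 .$$

Summing over $i$ proves (7). ∎

The main result combines these bounds. The unknown units of the feasible point act on the rows of the error, while the true scaling $W$ acts on its columns. The two never have to be compared.

**Theorem 5.1.** *Under (A), every feasible point of (P) satisfies*

$$\max_j\|(\hat S-S)e_j\|\le\frac{2\sqrt{2\kappa t}\;\varepsilon}{1-(4d+2)\mu}. \tag{8}$$

*Moreover, (P) has an optimal solution, and its value satisfies $t\le\kappa$.*

*Proof.* Choose $j$ to maximize $w_j^2b_j$, and call the maximum $\beta^2$. Let $P$ project onto $\operatorname{range}(WL)$, and set

$$q=W(I-P)e_j,\qquad F=[f_1\ \cdots\ f_m]=E_1-E_0S .$$

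Then $Lq=0$ and $\|q\|\le\sqrt\kappa$. We bound $\|Fq\|_{G-H}$ from both sides.

Since $S=\hat X+L-\Xi$, we have $Fq=(E_1-E_0\hat X)q+E_0\Xi q$. By (P1) and (P5), $E_0^\top(G-H)E_0\preceq tI$. Together with (P6), this gives

$$\|Fq\|_{G-H}\le2\varepsilon\sqrt{\kappa t}. \tag{9}$$

On the other hand, $Fq=w_jf_j-\sum_kP_{kj}w_kf_k$. By (5),

$$\|w_jf_j\|_{G-H}^2\ge(1-s\mu)\beta^2 .$$

By (6), together with $H\succeq0$ and $\sum_kP_{kj}^2=P_{jj}\le\mu$,

$$\Big\|\sum_kP_{kj}w_kf_k\Big\|_{G-H}^2\le s\sum_kP_{kj}^2w_k^2b_k\le s\mu\beta^2 .$$

The triangle inequality now gives

$$\|Fq\|_{G-H}\ge\big(\sqrt{1-s\mu}-\sqrt{s\mu}\big)\beta\ge\frac{1-2s\mu}{\sqrt2}\,\beta. \tag{10}$$

Here $1-2s\mu=1-(4d+2)\mu>0$. Since every $w_k\ge1$, every $b_k$ is at most $\beta^2$. Thus (7), (9) and (10) prove (8).

For $t\le\kappa$, the same estimates bound all the $\|y_{ij}\|_G$. With (P5) they bound $G$, and with (P1) they bound $H$. The feasible points with $t\le\kappa$ therefore form a compact set, which is nonempty by Lemma 5.1. ∎

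**Corollary 5.1.** *Let $X=S-L$, where $S$ has degree at most $d$ and $\rho(L)<1/(4d+2)$. Take $\hat X=X$, $\varepsilon=0$ and*

$$\mu=\Big(4d+2+\frac1{2m}\Big)^{-1}.$$

*Then (P) is feasible, and every feasible point gives $\hat S=S$.*

*If the entries of $S$ and $L$ are fractions with numerators and denominators of modulus at most $2^B$, then $S$ can be computed from $X,d,B$ in time polynomial in $m$ and $B$.*

*Proof.* If $L=0$, then $W=I$ is a scaling. Otherwise $\rho=k/n$ with integers $k\le m$ and $n\ge(4d+2)k+1$, so $1/\rho\ge4d+2+1/m$. In both cases

$$\mu-\rho\ge\frac1{2m(4d+3)^2},\qquad 1-(4d+2)\mu\ge\frac1{2m(4d+3)}.$$

Proposition 3.1 and Theorem 5.1 prove the first claim.

For the second, "poly" denotes a fixed polynomial in $m$ and $B$. In Proposition 3.1, take for $A$ independent columns of $L$ with denominators cleared. Then $\Delta\ge1$, and we may use $\kappa=2^{\rm poly}$. Fix $t=2\kappa$, and choose $\varepsilon=2^{-\rm poly}$ so that the bound (8) is less than $2^{-2B-1}$.

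Start from the point of Lemma 5.1, at which the left-hand side of (P6) vanishes. Add $(2\omega/\mu)I$ to $G$ and $\omega I$ to $H$. If $d\ge2$ and $\omega=2^{-\rm poly}$ is small enough, every constraint then holds with margin at least $\omega$. For $d=1$, (P3) and (P4) only force certain off-diagonal entries to vanish. For $d=0$, they force certain rows and columns to vanish. After deleting these variables, the same perturbation works.

The feasible set thus contains a ball of radius $2^{-\rm poly}$ whose centre has norm at most $2^{\rm poly}$. Symmetric Gaussian elimination is an exact separation oracle, so the ellipsoid method [16] finds a feasible point in polynomial time. Each $S_{ij}$ is the unique fraction with denominator at most $2^B$ at distance less than $2^{-2B-1}$ from $\hat S_{ij}$. It is found by continued fractions. ∎

*Remark 1.* The proofs do not use $L\succeq0$. Applied to $\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$, they also recover a rectangular low-rank matrix from an observation $Y$ with at most $d$ arbitrary errors in each row and column. It suffices that its row space and column space both have density below $1/(4d+2)$.

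### C. Sharpness

**Theorem 5.2.** *Let $n=2d+1$ if $d$ is even, and $n=2d$ if $d$ is odd. Some $X\succ0$ of order $2n$ has two different decompositions $X=S-L=S'-L'$ such that:*

- *$S,S'\succ0$ have degree at most $d$, and their graphs share no edge;*
- *$L,L'\succeq0$ have rank one and density $1/(2n)$.*

*The coherences of $L$ and $L'$ can be taken arbitrarily close to $1/(2n)$.*

*Proof.* Split the complete graph on $n$ nodes into two graphs of degree at most $d$, with adjacency matrices $A$ and $A'$. For even $d$, use the circulant graphs with distances $1,\dots,d/2$ and $d/2+1,\dots,d$. For odd $d$, use the complete bipartite graph with parts of size $d$, and its complement. In both cases $I+A+A'=\mathbf 1\mathbf 1^\top$.

Take $a,b>0$ with $a^2-b^2=1$, and set

$$v=\begin{bmatrix}a\mathbf 1\\b\mathbf 1\end{bmatrix},\qquad v'=\begin{bmatrix}b\mathbf 1\\a\mathbf 1\end{bmatrix},\qquad L=vv^\top,\qquad L'=v'v'^\top,$$

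$$S=cI+\big[(I+A)\oplus(-I-A)\big],\qquad S'=cI+\big[(-A')\oplus A'\big].$$

Both $S-S'$ and $L-L'$ equal $\mathbf 1\mathbf 1^\top\oplus(-\mathbf 1\mathbf 1^\top)$, so $S-L=S'-L'$. This matrix is positive definite for large $c$.

The vectors $v$ and $v'$ have full support, so both densities are $1/(2n)$. Both coherences equal $a^2/(n(a^2+b^2))$, which tends to $1/(2n)$ as $b\to\infty$. ∎

For even $d$, the constant in (2) is therefore optimal, and it remains optimal if density is replaced by coherence.

*Remark 2.* The resulting error bound is linear in $\kappa$, and this cannot be improved in general. Take $d=0$, $\mu=1/3$ and $\tau>0$ small. Consider $L=vv^\top$ and $S=I+\operatorname{diag}^2(L)$ for $v=(1,\tau,\tau)^\top$ and for $v=(2,\tau/2,\tau/2)^\top$. Both models have $(\mu,\kappa)$-scalings with $\kappa=16/\tau^2$. Their concentration matrices differ by $\varepsilon=3\tau^2/4$ in spectral norm, while their entries $S_{11}$ differ by $3$. Every estimator thus errs by at least $3/2=\kappa\varepsilon/8$ on one of them.

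## VI. The Choice of $\varepsilon$

Let $\hat\Sigma\succ0$ be the sample covariance of $N$ independent observations from $\mathcal N(0,X^{-1})$, and let $\hat X=\hat\Sigma^{-1}$. We work in the units in which $\hat X$ has unit diagonal. The procedure is then independent of the original units.

Suppose the eigenvalues of $X\hat\Sigma$ lie in $[1-\theta,1+\theta]$. Then $-\theta\hat X\preceq X-\hat X\preceq\theta\hat X$, so we may use the computable tolerance

$$\varepsilon=\theta\|\hat X\|_2 .$$

There are two natural choices of $\theta$.

- If $X^{-1}$ lies in the ball of (3), each eigenvalue $\lambda$ of $X\hat\Sigma$ satisfies $(\lambda-1)^2/(2\max\{1,\lambda\})\le\lambda-1-\log\lambda\le\delta$. Hence $\theta=\sqrt{2\delta}+2\delta$ is valid.
- The singular values of an $N\times m$ standard Gaussian matrix lie within $2\sqrt m$ of $\sqrt N$ with probability at least $1-2e^{-m/2}$ [17]. For $N\ge100m$, the choice $\theta=5\sqrt{m/N}\le1/2$ is valid with this probability.

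**Corollary 6.1.** *Assume (A) and $L\succeq0$, and put*

$$\eta=\frac{2\sqrt2\,\kappa\varepsilon}{1-(4d+2)\mu},\qquad \eta'=\sqrt{d+1}\,\eta+\varepsilon .$$

*Let $\hat S$ come from an optimal solution of (P). Set to zero its off-diagonal entries of modulus at most $\eta$, and let $\tilde S$ be the symmetric part of the result.*

*If every nonzero off-diagonal entry of $S$ exceeds $2\eta$ in modulus, then $\tilde S$ and $S$ have the same graph. If also every nonzero eigenvalue of $L$ exceeds $2\eta'$, then $\tilde S-\hat X$ has exactly $\operatorname{rank}L$ eigenvalues larger than $\eta'$.*

*Proof.* By Theorem 5.1, every column of $\hat S-S$ has norm at most $\eta$. Thresholding therefore keeps exactly the true edges, with their signs.

Let $R$ be the error after thresholding. Its columns have norm at most $\eta$, and its rows have at most $d+1$ nonzero entries. Hence

$$\|Rz\|^2\le(d+1)\sum_{i,k}R_{ik}^2z_k^2\le(d+1)\eta^2\|z\|^2 .$$

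It follows that $\|\tilde S-\hat X-L\|_2\le\eta'$, and Weyl's inequality concludes the proof. ∎

Only the two thresholds require an upper bound on $\kappa$. To obtain a sample size, measure the following in the units where $X$ has unit diagonal: $\kappa$, $\|X\|_2$, the least edge modulus $s_{\min}$, and the least nonzero eigenvalue $\lambda_{\min}$ of $L$.

When $\theta\le1/2$, we have $X_{ii}/\hat X_{ii}\in[1/2,3/2]$. In the empirical units, $L$ then has a $(\mu,3\kappa)$-scaling and $\hat X$ has norm at most $3\|X\|_2$, while $s_{\min}$ and $\lambda_{\min}$ are at most halved. Consequently, for an absolute constant $C$, the graph and the rank are both recovered with probability at least $1-2e^{-m/2}$ once

$$N\ge C\,m\,\frac{\kappa^2\|X\|_2^2}{(1-(4d+2)\mu)^2}\,\max\Big\{1,\ \frac1{s_{\min}^2},\ \frac{d+1}{\lambda_{\min}^2}\Big\}.$$

## VII. Conclusion

Treating the units as unknowns replaces coherence by a combinatorial property of the latent layer. It leads to a polynomial-time method that reaches the identifiability threshold for every even degree bound and is stable under sampling error.

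For odd $d$, the range $1/(4d+2)\le\rho<1/(4d)$ is not settled here. Problem (P) also involves matrices of order $m(m+1)$, so it is much larger than (3). Whether a method of the size of (3) can reach the same threshold remains open.
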